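# Minimax regression on an interval under arbitrary derivative bounds: boundary effects and further phase transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regression on $[-1,1]$ with Gaussian noise and a random design whose density is bounded above and away from zero. The $k$th derivative of the regression function is bounded by $R_k$, for an arbitrary known sequence $(R_k)$. We give one explicit formula for the minimax risk at every point and in every $L^q$ norm, $2\le q<\infty$. It is exact up to constant factors in the risk and in the sample size, and the constants depend only on $q$ and the density bounds. One prior gives the lower bound at all points. Local polynomial least squares gives the upper bound.

For unit noise and $s$ derivatives bounded by one, Zhu (2021) conjectured that the pointwise and integrated squared risks have the same order when $n\le s^{2s+1}$. We prove this away from the endpoints and disprove it at the endpoints, where the risk has order $(\log n/\log\log n)^2/n$. In the same setting there is a second phase transition in $L^q$ for $q>4$, and in the supremum norm, where it occurs at $\log n\asymp s^2$. We also find how small the noise can be before Zhu's integrated rates fail, and we correct the rates stated there for factorial $R_k$.

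## 1 Introduction

We estimate a function $f:[-1,1]\to\mathbb R$ from
$$Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$
The noise is Gaussian with variance $\sigma^2$, and the design density is bounded above and away from zero. The prior information is a list of bounds $|f^{(k)}|\le R_k$.

Zhu (2021) sought minimax rates whose constants do not depend on the number $s=\gamma+1$ of bounded derivatives. In the standard case, $\sigma$ and $R_0,\dots,R_s$ are of order one. The mean integrated squared error (MISE) found there is $n^{-2s/(2s+1)}$ if $n>s^{2s+1}$, and $K/n$ otherwise, where $K\asymp\log n/\log\log n$. That paper also treats factorial bounds, conjectures that the pointwise risk behaves like the MISE, and asks whether local smoothers attain the rates uniformly in $s$.

We determine how far this theory extends by giving matching bounds for all sequences $(R_k)$, all locations and all noise levels. Four consequences follow.

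(i) In the standard case, the squared risk at an endpoint exceeds the MISE by a factor of order $\min(s,K)$. The conjecture therefore fails at the points that motivate it, since a regression discontinuity cutoff is an endpoint for both regressions involved.

(ii) In the standard case, the boundary dominates the $L^q$ risk, $4<q<\infty$, until $n^{1/(2s+1)}\asymp s^{q/2-1}$. It dominates the supremum risk until $\log n\asymp s^2$. These losses have three regimes.

(iii) Whenever $R_0\lesssim\sigma$, the minimax MISE has order
$$R_0^2\wedge\frac{\sigma^2}{n}\min_{k\ge1}\Big\{k+\big(nR_k^2/\sigma^2\big)^{1/(2k+1)}\Big\}.$$

(iv) For the standard class with arbitrary $\sigma$, the sample size needed for a small prescribed MISE is a sum of three terms. One gives Zhu's rates and one is the cost of noiseless recovery. The third comes from the boundary and can dominate both.

## 2 Overview of our results

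### 2.1 Preliminaries

**Assumption 1.** The $X_i$ are independent with density $p$ on $[-1,1]$, where $\kappa^{-1}\le 2p\le\kappa$. The $\varepsilon_i$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of the design, and $\sigma>0$.

**Notation.** Assumption 1 holds throughout. The constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on $\kappa$ and the loss exponent $q$. For a point $x$ we write $t=1-|x|$.

**Definition 1 (generalized Hölder class).** Let $0<R_0<\infty$ and $R_k\in[0,\infty]$ for $k\ge1$, with at least one of the latter finite. The class $\mathcal U(R)$ consists of all $f$ such that $|f|\le R_0$ and, whenever $k\ge 1$ and $R_k<\infty$, the derivative $f^{(k-1)}$ exists and is $R_k$-Lipschitz. The *standard class* of order $s\in\mathbb N\cup\{\infty\}$ has $R_k=1$ for $k\le s$ and $R_k=\infty$ for $k>s$.

The sequence need not be monotone or log-convex, and it may depend on $n$. Minima over $k$ range over $k\ge1$ with $R_k<\infty$.

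For a probability measure $\nu$ on $[-1,1]$ and $2\le q<\infty$, put
$$\mathcal R_{q,\nu}=\inf_{\tilde f}\sup_{f\in\mathcal U(R)}\Big(\mathbb E\int|\tilde f-f|^q\,d\nu\Big)^{2/q}.$$
We write $\mathcal R_q$ when $\nu$ is uniform, so $\mathcal R_2$ is the minimax MISE. We write $\mathcal R(x)$ for the minimax mean squared error at $x$, and $\mathcal R_\infty=\inf_{\tilde f}\sup_f\mathbb E|\tilde f-f|_\infty^2$.

**Definition 2.** For an accuracy $\delta>0$ and $t\in[0,1]$, let
$$\Omega_k(\delta)=k+(R_k/\delta)^{1/k},\qquad \Lambda(\delta)=\log(e+\delta/\sigma),$$
$$M(\delta,t)=\min_k\Big\{\Omega_k+\frac{k\Omega_k}{\Lambda+\sqrt{k\Omega_kt}}\Big\},\qquad S(\delta,t)=\Big(1+\frac{\sigma^2}{\delta^2}\Big)M(\delta,t). \tag{2}$$
For real $n>0$, with $\inf\emptyset=\infty$, let
$$\rho_n(x)=R_0\wedge\inf\{\delta>0:S(\delta,1-|x|)\le n\}.$$

The $k$th term in (2) is at least $k$, and it is increasing in $\Omega_k$ and in $k\Omega_k$. Hence $M$ and $S$ are continuous and nonincreasing in both arguments, and $S$ is strictly decreasing in $\delta$. Term by term, one also checks that
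$$S(\delta/2,t)\le16\,S(\delta,t),\qquad \sqrt t\,M(\delta,t)\text{ is nondecreasing in }t. \tag{3}$$

### 2.2 Our contributions

Theorems 1 and 2 below, with Jensen's inequality and Fubini's theorem, give our main result:
$$c\,\|\rho_{Cn}\|_{L^q(\nu)}^2\le\mathcal R_{q,\nu}\le C\,\|\rho_{n/C}\|_{L^q(\nu)}^2\qquad\text{for all }n,\ \sigma,\ R,\ \nu. \tag{4}$$
Thus $S(\delta,t)$ measures the number of observations needed for accuracy $\delta$ at distance $t$ from the boundary. Within this model, only constants remain to be improved.

### 2.3 Related literature and the novelty of our results

For fixed smoothness, the rates are due to Stone (1980, 1982), and the boundary changes only the constant; see Cheng, Fan and Marron (1997). DeVore et al. (2025) obtain rates that are uniform in the noise level for a fixed Besov class. Bertin and Klutchnikoff (2026) use Christoffel functions to describe boundary effects in density estimation at fixed smoothness.

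For fixed analytic classes, boundary effects are known. Ibragimov (2001) describes the change in $L^q$ rates at $q=4$, and Artiles and Levit (2003) study pointwise estimation on an interval. Lepski and Levit (1998) treat infinitely differentiable functions on the line. What is new in (4), to our knowledge, is that one formula holds uniformly over the classes, the location and the noise level.

The small-noise term is a statistical form of the Runge phenomenon. For equispaced points, see Coppersmith and Rivlin (1992), Rakhmanov (2007), and Platte, Trefethen and Kuijlaars (2011). For random points, Cohen, Davenport and Leviatan (2013) and Xu and Zhang (2024) identify the quadratic sampling rate for stability of polynomial least squares, with a logarithmic loss. Lemma 1 below is a pointwise moment bound for random points with no such loss.

Our proofs borrow several classical devices: de la Vallée Poussin kernels, powers of the sinc function as multipliers, medians of independent estimates, a dimension count in the spirit of Landau (1967), and the van Trees inequality (Gill and Levit, 1995).

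### 2.4 Organization

Section 3 states the risk bounds, and Section 4 the polynomial inequalities behind them. Section 5 is a discussion. Appendix A treats factorial classes. Appendices B and C contain the proofs.

## 3 Minimax optimal rates

### 3.1 Arbitrary derivative bounds and noise levels

**Theorem 1 (lower bounds).** *There are constants $c,C_0$, depending only on $\kappa$, with the following property. For all $n,\sigma,R$ there is a prior $\Pi$, supported on polynomials in $\mathcal U(R)$, such that every estimator satisfies*
$$\int\mathbb E_f|\tilde f(x)-f(x)|^2\,\Pi(df)\ge c\,\rho_{C_0n}(x)^2\qquad\text{for all }x\in[-1,1].$$

**The intuition.** A fit with $k$ coefficients on a window of length about $k/\Omega_k$ has bias about $\delta$. It resolves distances of $1/\Omega_k$ in the middle of the window and $1/(k\Omega_k)$ at its ends. Each resolved cell needs about $1+\sigma^2/\delta^2$ observations. When $\delta\gg\sigma$, one can extrapolate across the last cells and accept a noise amplification of $e^\Lambda$. Theorem 1 says that using all the derivative bounds together gains only a constant over using the best single one at each point.

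**Theorem 2 (upper bounds).** *Let $2\le q<\infty$. For all $n,\sigma,R$ there is an estimator with*
$$\sup_{f\in\mathcal U(R)}\big(\mathbb E|\hat f(x)-f(x)|^q\big)^{1/q}\le C\rho_{n/C}(x)\qquad\text{for all }x\in[-1,1].$$
*At each $x$ it is either zero or an unweighted polynomial least squares fit to the nearest neighbours of $x$. The degree and the number of neighbours depend only on $n,\sigma,R,\kappa,q,x$.*

For random designs, this answers Zhu's question about local smoothers. No eigenvalue condition on the local design matrix is assumed.

### 3.2 Noise at least comparable to the signal

**Assumption 2.** $R_0\le\kappa\sigma$.

This covers the setting $R_0\asymp\sigma\asymp1$ of Zhu (2021). Write
$$H(k,W,t)=W+\frac{kW}{1+\sqrt{kWt}},\qquad W_k=k+\big(nR_k^2/\sigma^2\big)^{1/(2k+1)}.$$

**Corollary 1.** *Under Assumption 2,*
$$\mathcal R(x)\asymp R_0^2\wedge\frac{\sigma^2}n\min_kH(k,W_k,t),\qquad \mathcal R_2\asymp R_0^2\wedge\frac{\sigma^2}n\min_kW_k.$$

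**Theorem 3 (supremum norm).** *Under Assumption 2, $\mathcal R_\infty\asymp(\rho_n^\infty)^2$, where*
$$\rho^\infty_n=R_0\wedge\inf\{\delta>0:S_\infty(\delta)\le n\},\qquad S_\infty(\delta)=\frac{\sigma^2}{\delta^2}\max_{0\le t\le1}M(\delta,t)\log\big(e+tM(\delta,t)\big).$$

### 3.3 The standard class

Let $K$ be the least positive integer with $K^{2K+1}\ge n$. This is $\gamma^*+1$ in Zhu's notation.

**Corollary 2.** *Consider the standard class of order $s$ with $\sigma=1$. Put $k=\min(s,K)$ and $W=n^{1/(2k+1)}$. Then $\mathcal R(x)\asymp H(k,W,t)/n$, and the risks have the orders shown in Table 1.*

**Table 1.** The order of $n$ times the squared risk.

| Loss | $n\le s^{2s+1}$ | $n>s^{2s+1}$ |
|---|---|---|
| point in $[-\frac12,\frac12]$ | $K$ | $W$ |
| endpoint | $K^2$ | $sW$ |
| $L^q$, $2\le q<4$ | $K$ | $W$ |
| $L^4$ | $K\sqrt{\log(eK)}$ | $W+\sqrt{sW\log(eW)}$ |
| $L^q$, $4<q<\infty$ | $K^{2-4/q}$ | $W+(sW)^{1-2/q}$ |
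| supremum | $K^2$ | $W(s+\log W)^{2s/(2s+1)}$ |

The third row recovers Zhu's MISE rates. The first two rows settle the pointwise conjecture. Comparing the two terms in each of the last two rows gives the transitions in (ii) of the introduction.

The next result removes Assumption 2.

**Corollary 3 (all noise levels).** *Consider the standard class of order $s$ with any $\sigma>0$, and let $0<\delta\le\delta_0(\kappa)$. Let $k$ be the largest integer with $k\le s$ and $k^k\le1/\delta$, and put $\omega=\delta^{-1/k}$. The least $n$ for which $\mathcal R_2\le\delta^2$ has order*
$$\omega\Big(1+\frac{\sigma^2}{\delta^2}+\frac{k}{\log(\omega+\delta/\sigma)}\Big). \tag{5}$$

Zhu's rates correspond to the middle term. They give the correct order of the sample size exactly when $\sigma^2/\delta^2\gtrsim1+k/\log\omega$. For example, when $s=\infty$ and $\delta=\sigma$, the first two terms have order $k$ and the third has order $k^2/\log k$.

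## 4 Polynomial inequalities

The upper bound rests on the following inequality.

**Lemma 1.** *Let $Z_1,\dots,Z_m$ be independent with a density as in Assumption 1. Let $z\in[-1,1]$, let $1\le\ell\le k$ be integers, and put*
$$A=\sup\{|P(z)|:\ \deg P<k,\ \max_i|P(Z_i)|\le1\}.$$
*For each $q\ge1$ there is $C_1=C_1(\kappa,q)$ such that*
$$m\ge\frac{C_1k^2}{\ell+k\sqrt{1-z^2}}\quad\Longrightarrow\quad(\mathbb EA^q)^{1/q}\le C_1e^\ell.$$

The lower bound uses polynomials that are bounded on a slightly longer interval. The right extra length makes them satisfy all the derivative bounds at once.

**Lemma 2.** *Let $0<\mu\le M(\delta,t)$ and $\tau=\min\{1,t+\Lambda(\delta)/\mu\}$. Let $k,N$ be integers with $1\le k\le N\le\mu\sqrt\tau/240$, and put $\alpha=\min(1,\mu\tau/k)$.*

*(a) We have $\alpha\ge1/k$ and $\delta(\mu\alpha)^k\le12^kR_k$.*

*(b) If $\deg P\le N$ and $|P|\le1$ on $[-1-\tau,1+\tau]$, then $|P^{(k)}|\le(\mu\alpha/48)^k$ on $[-1,1]$.*

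## 5 Discussions

### 5.1 Relation to the applied literature

Gelman and Imbens (2019) advise against high order polynomials at a discontinuity cutoff. Corollary 1 identifies a cost there that no estimator avoids. When the truncation at $R_0$ is inactive, the endpoint risk divided by the MISE has order
$$\min_k kW_k\,\big/\,\min_kW_k.$$
This ratio is bounded if and only if some bounded $k$ attains $\min_kW_k$ up to a constant. So, in this setting, the endpoint and integrated rates agree exactly when boundedly many derivative bounds already give the integrated rate. Our constants are too large to recommend a particular degree in practice.

### 5.2 Open questions

Our estimators use $R$ and $\sigma$, and we do not study adaptation to them. The supremum risk without Assumption 2 is also left open.

## Appendix A. Minimax optimal rates in non-standard cases

**Corollary 4.** *Let $\sigma=R_0=1$, let $(j-1)!\le R_j\le j!$ for $1\le j\le s$, and let $R_j=\infty$ for $j>s$. For $n\ge2$ and $k=\min(s,\lceil\log n\rceil)$,*
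$$\mathcal R_2\asymp k\,n^{-2k/(2k+1)},\qquad\mathcal R(\pm1)\asymp k^2n^{-2k/(2k+1)}.$$

The MISE is therefore $s\,n^{-2s/(2s+1)}$ for $s\le\log n$, and $\log n/n$ for $s\ge\log n$. The upper bounds in Theorems 5(i) and 6(i) of Zhu (2021) lack the factor $s$, so they cannot hold with constants independent of $s$. The rate $\log n/(n\log\log n)$ in Theorem 5(iii) of that paper is not attainable for $R_j=(j-1)!$.

## Appendix B. Proofs for Section 4

### B.1 Proof for Lemma 1

If $k=1$, then $A=1$. Let $k\ge2$. By symmetry, assume $z=\cos(u_0/k)$ with $0\le u_0\le\pi k/2$. The hypothesis gives $m\ge C_1k^2/(\ell+u_0)$ and $m\ge C_1k/2$. The constants $c,C$ below do not depend on $C_1$.

Suppose that $N$ nodes are pairwise at least $h$ apart and lie within distance $r$ of $v$. Their Lagrange basis satisfies
$$\sum_j|l_j(v)|\le\sum_{j=1}^N\frac{(r/h)^{N-1}}{(j-1)!(N-j)!}=\frac{(2r/h)^{N-1}}{(N-1)!}\le e^{2r/h}. \tag{6}$$

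**Step 1: the far tail.** For an integer $b\ge b_0=\lceil4\kappa^2\rceil$, divide $[-1,1]$ into $bk$ equal cells. If at least $2k$ are occupied, there are $k$ sample points pairwise at least $2/(bk)$ apart. Then (6) gives
$$A\le(2bk)^{k-1}/(k-1)!\le(2eb)^k.$$
Otherwise the whole sample lies in some $2k$ cells. Hence
$$\mathbb P\big(A>(2eb)^k\big)\le\binom{bk}{2k}(2\kappa/b)^m\le b^{4k-m/2}.$$
Since $2e(b+1)\le b^3$, for large $C_1$ we obtain
$$\mathbb E\big[A^q;\,A>(2eb_0)^k\big]\le\sum_{b\ge b_0}b^{3qk+4k-m/2}\le1. \tag{7}$$

**Step 2: a good event.** Fix an integer $\lambda\in[\ell,k]$ and put $J=\max(1,\lfloor u_0/6\rfloor)$. With $\operatorname{sinc}u=\sin u/u$ and $\psi_j(u)=j\log\max(1,|u|/j)$, define
$$Q(v)=\operatorname{sinc}^\lambda\!\Big(\frac{v-u_0}\lambda\Big)\operatorname{sinc}^J\!\Big(\frac{v-u_0}J\Big),\qquad\Psi(v)=\psi_\lambda(v-u_0)+\psi_J(v-u_0).$$
Then $Q(u_0)=1$ and $|Q|\le e^{-\Psi}$. The function $\Psi$ is 2-Lipschitz and nondecreasing in $|v-u_0|$.

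Divide $\mathbb R$ into cells of length $h=\pi/1000$. Call a cell occupied if it contains a point $u$ with $\cos(u/k)\in\{Z_1,\dots,Z_m\}$. For integers $|i|\le\pi k$, put
$$v_i=u_0+i,\qquad L_i=1+\frac{\lambda+\Psi(v_i)}{2000}\le k.$$
Let $E_\lambda$ be the event that every interval $[v_i-L_i,v_i+L_i]$ contains at least $68L_i$ occupied cells. We claim that $A\le Ce^\lambda$ on $E_\lambda$.

Take an admissible $P$ and put $G(v)=P(\cos(v/k))Q(v)$. This entire function has exponential type at most 3 and tends to zero along the real line. Let $v$ maximize $|G|$ on $\mathbb R$. Bernstein's inequality gives $|G^{(N)}|\le3^N|G(v)|$ on $\mathbb R$ for every $N$.

Translate $v$ by a multiple of $2\pi k$ to the point $v'$ nearest $u_0$. Round $v'-u_0$ towards zero to an integer $i$. Then $\Psi(v_i)\le\Psi(v)$.

Take one point from every second occupied cell near $v_i$, and translate back. This gives $N=\lceil34L_i\rceil$ nodes, pairwise at least $h$ apart and within $2L_i$ of $v$. At these nodes, $|G|\le e^{4L_i-\Psi(v)}$. The interpolation remainder at $v$ is at most
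$$\frac{(6L_i)^N}{N!}|G(v)|\le(6e/34)^N|G(v)|\le\tfrac12|G(v)|.$$
By (6), and because $4/h+4<2000$,
$$|P(z)|\le|G(v)|\le2e^{2000L_i-\Psi(v)}\le2e^{2000}e^\lambda.$$
This proves the claim.

**Step 3: its probability.** Let $d(v)$ be the distance from $v$ to $\pi k\mathbb Z$. We have
$$d(v_i)+L_i/2\ge c(\ell+u_0).$$
Since $L_i\ge\ell/2000$, this is clear if $u_0<6$ or $d(v_i)\ge u_0/2$. Otherwise $|v_i-u_0|\ge u_0/2\ge3J$, so $\Psi(v_i)\ge J\ge u_0/12$.

Consider the segment at distances between $L_i/2$ and $L_i$ from $v_i$, on the side away from the nearest multiple of $\pi k$. It contains between $150L_i$ and $160L_i$ cells. On it,
$$d(u)\ge\min\{d(v_i)+L_i/2,\ k/2\}\ge c(\ell+u_0).$$
So $u\mapsto\cos(u/k)$ is injective there, and its derivative has modulus at least $c(\ell+u_0)/k^2$.

If fewer than $68L_i$ of these cells are occupied, at least $80L_i$ are empty. This has probability at most
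$$2^{160L_i}\exp\{-cmL_i(\ell+u_0)/k^2\}\le e^{-2000b_1L_i},$$
where $b_1=q\log(2eb_0)+2$ and $C_1$ is large. Summing over $i$ gives
$$\mathbb P(E_\lambda^c)\le e^{-b_1\lambda}\sum_{i\in\mathbb Z}\min(1,\lambda/|i|)^2\le5\lambda e^{-b_1\lambda}.$$

**Step 4: moments.** Combining these bounds with (7),
$$\mathbb EA^q\le(Ce^\ell)^q+\sum_{\lambda=\ell}^{k-1}(Ce^{\lambda+1})^q\,5\lambda e^{-b_1\lambda}+(2eb_0)^{qk}\,5ke^{-b_1k}+1\le C'e^{q\ell}.\qquad\blacksquare$$

### B.2 Proof for Lemma 2

The hypothesis on $N$ gives
$$k\le\min(N/\sqrt\tau,\ N^2/k)\le\mu\alpha/240. \tag{8}$$

(a) Since $N\ge1$, we have $\mu\ge1$ and $\mu\tau\ge\min(\mu,\Lambda)\ge1$. Thus $\alpha\ge1/k$.

Assume $R_k<\infty$. One of the two summands in the $k$th term of (2) is at least $\mu/2$. If it is the first, then $\Omega_k\ge\mu/2$. If it is the second, then $\mu\Lambda\le2k\Omega_k$ and $\mu^2t\le4k\Omega_k$, so $\mu^2\tau\le6k\Omega_k$. In both cases $\Omega_k\ge\mu\alpha/6$. By (8),
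$$(R_k/\delta)^{1/k}=\Omega_k-k\ge\mu\alpha/12.$$

(b) Put $P_1(y)=P((1+\tau)y)$. It suffices to bound $P_1^{(k)}(y)$ for $|y|\le1/(1+\tau)$, where $1-y^2\ge\tau/2$.

Let $z=\cos(a+i\beta)$ satisfy $|z-y|=r$. Bernstein's growth inequality gives $|P_1(z)|\le e^{N|\beta|}$. Moreover,
$$2+\beta^2\le2\cosh\beta=|1+z|+|1-z|\le2+\min\{2r,\ r^2/(1-y^2)\}.$$
The last step uses the triangle inequality and the bound $|b+\zeta|\le b+\operatorname{Re}\zeta+|\zeta|^2/(2b)$ for $b>0$.

Choose $r=\max(k\sqrt\tau/N,\ k^2/N^2)$. Then $N|\beta|\le\sqrt2\,k$. Cauchy's estimate and (8) give
$$|P_1^{(k)}(y)|\le(5k/r)^k\le(\mu\alpha/48)^k.\qquad\blacksquare$$

## Appendix C. Proofs for Section 3 and Appendix A

### C.1 Proof for Theorem 1

Put $\bar n=C_0n$, with $C_0\ge1$ to be chosen. The constants $c,C$ do not depend on $C_0$. We use the normalized Dirichlet kernel of degree $d\ge0$:
$$D_d(\theta)=\frac{\sin((2d+1)\theta/2)}{(2d+1)\sin(\theta/2)},\qquad|D_d(\theta)|\le\min\Big\{1,\frac\pi{(2d+1)|\theta|}\Big\}\quad(|\theta|\le\pi).$$

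**Step 1: the levels.** Let $\delta_j=2^{-j}R_0$ for $j\ge0$, and let $j_*$ be the first index with $S(\delta_j,1)\ge\bar n$. Let $\mathcal J$ be the set of $j\le j_*$ with $S(\delta_j,0)\ge\bar n$. For $j\in\mathcal J$, let $t_j$ be the largest $t\in[0,1]$ with $S(\delta_j,t)\ge\bar n$, and put
$$\mu_j=\frac{\bar n}{1+\sigma^2/\delta_j^2},\qquad\tau_j=\min\Big\{1,\ t_j+\frac{\Lambda(\delta_j)}{\mu_j}\Big\},\qquad d_j=\Big\lfloor\frac{\mu_j\sqrt{\tau_j}}{24\cdot240}\Big\rfloor.$$
Then $\mu_j\le M(\delta_j,t_j)$, and $\mu_j$ decreases in $j$.

At level $j$, identify algebraic polynomials with even trigonometric polynomials through $x=(1+\tau_j)\cos\theta$. Write $d=d_j$, $V=D_{8d}D_{16d}$ and $\vartheta_l=2\pi l/(32d+1)$ for $0\le l\le32d$. Define
$$\phi_{jl}=\tfrac18\{V(\theta-\vartheta_l)+V(-\theta-\vartheta_l)\},$$
a polynomial of degree at most $24d$.

Exact quadrature gives $\sum_lD_{16d}(\theta-\vartheta_l)^2=1$ and $\sum_lD_{8d}(\theta-\vartheta_l)^2\le2$. By Cauchy–Schwarz, $\sum_l|\phi_{jl}|\le1/2$ on $[-1-\tau_j,1+\tau_j]$.

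Let $g$ be an even trigonometric polynomial of degree at most $8d$. Interpolate $u\mapsto g(u)D_{8d}(\theta-u)$ at the $\vartheta_l$, and set $u=\theta$. This gives
$$g=\sum_la_l\phi_{jl},\qquad a_l=4g(\vartheta_l),\qquad|a|_2^2\le C(d+1)\int_0^\pi g^2\,d\theta. \tag{9}$$

**Step 2: the prior.** Let $\Pi$ be the law of
$$f=\sum_{j\in\mathcal J}\delta_j\sum_l\xi_{jl}\phi_{jl},$$
where the $\xi_{jl}$ are independent with density $\cos^2(\pi\xi/2)$ on $[-1,1]$. Then $|f|\le\frac12\sum_j\delta_j\le R_0$.

For $k\ge1$, only levels with $24d_j\ge k$ contribute to $f^{(k)}$. Put $\alpha_j=\min(1,\mu_j\tau_j/k)\in[1/k,1]$. Group these levels by the value of $\lceil k\alpha_j\rceil\in\{1,\dots,k\}$.

Within a group, $\alpha_j$ varies by a factor of at most 2, $\mu_j$ decreases, and $\delta_j$ decreases geometrically. Lemma 2(a), applied to the first level of the group, bounds the group's sum of $\delta_j(\mu_j\alpha_j)^k$ by $2\cdot24^kR_k$. Lemma 2(b) then gives
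$$|f^{(k)}|\le48^{-k}\cdot2k\cdot24^kR_k\le R_k.$$
So $\Pi$ is supported on $\mathcal U(R)$.

**Step 3: reduction to one test polynomial.** Fix $x\ge0$. For $x<0$, replace $\theta$ by $\pi-\theta$ below. Let $j$ be the first index with $S(\delta_j,1-x)\ge\bar n$. Then $j\in\mathcal J$, $1-x\le t_j$ and $\rho_{\bar n}(x)\le2\delta_j$. We now drop the index $j$.

Let $\theta_0,\theta_1,\dots,\theta_n\in[0,\pi]$ be the angles of $x,X_1,\dots,X_n$. Since $1-\cos\theta_0\le2\tau$, we have $\theta_0\le\pi\sqrt\tau$. For $i\ge1$, the angle $\theta_i$ has density at most $\kappa\theta$.

Condition on the design. For any $g$ as in (9), the van Trees inequality in the direction $a$ gives
$$\mathbb E\big[(\tilde f(x)-f(x))^2\mid X\big]\ge\frac{\delta^2g(\theta_0)^2}{\delta^2\sigma^{-2}\sum_{i=1}^n g(\theta_i)^2+\pi^2|a|_2^2}. \tag{10}$$
Indeed, the denominator is the second moment of the directional score of the joint density of $(\xi,Y)$. Integration by parts shows that the expected product of this score and $\tilde f(x)-f(x)$ is $\delta g(\theta_0)$. Cauchy–Schwarz gives (10). The polynomial $g$ may depend on the design, although the prior does not.

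Put $U(\theta)=(1+(d+1)|\theta-\theta_0|)^{-4}$. We have $d+1\ge c\mu\sqrt\tau$. Since $\mu\tau\ge\min(\mu,1)$, also $(d+1)^2\ge c\mu$. Therefore
$$\mathbb E\sum_{i=1}^nU(\theta_i)\le Cn\Big(\frac{\sqrt\tau}{d+1}+\frac1{(d+1)^2}\Big)\le\frac{Cn}\mu. \tag{11}$$
By Markov's inequality, $\sum_iU(\theta_i)\le Cn/\mu$ with probability at least $0.9$.

We shall take $g(\theta)=G(\theta)^2+G(-\theta)^2$, where $G$ is a real trigonometric polynomial with
$$\deg G\le4d,\qquad G(\theta_0)=1,\qquad|G(\theta)|\le4|D_d(\theta-\theta_0)|.$$
For $\theta\in[0,\pi]$, both $\pm\theta$ lie at circular distance at least $|\theta-\theta_0|$ from $\theta_0$. Thus $g^2\le CU$ on $[0,\pi]$, $|a|_2^2\le C$ and $g(\theta_0)\ge1$. By (10), it remains to obtain
$$\delta^2\sigma^{-2}\sum_{i=1}^ng(\theta_i)^2\le C \tag{12}$$
with probability bounded away from zero.

If $\delta\le\sigma$, take $G=D_d(\cdot-\theta_0)$. Then $n/\mu\le2\sigma^2/\delta^2$, and (12) follows from (11).

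**Step 4: small noise.** Let $\delta>\sigma$. Then $n/\mu\le2/C_0$. For large $C_0$ this gives $d\ge1$, and hence $d\ge c\mu\sqrt\tau$. Put
$$\ell=\lceil\Lambda\rceil,\qquad\theta_*=\min(\pi,\ \theta_0+e\pi\ell/d).$$
Either $\tau=1$ or $\Lambda\le\mu\tau$, so $\theta_*\le C\sqrt\tau$. Call a design angle *near* if it is at most $\theta_*$.

We claim that, with probability at least $1/2$, there are real trigonometric polynomials $T_\pm$ of degree at most $d$ such that
$$T_\pm(\theta_0)=1,\qquad|T_\pm|\le2,\qquad T_\pm(\pm\theta_i)=0\ \text{ for all near }\theta_i.$$

Extend the design to an infinite independent sequence. Keep its first $n'$ terms, where $n'$ is an independent Poisson variable with mean $4n$. Chebyshev's inequality gives $\mathbb P(n'<n)\le4/9$. The near angles among these terms form a Poisson process with intensity at most
$$\lambda=4n\kappa\theta_*\le Cd/C_0.$$
By adding independent points, enlarge it to a homogeneous Poisson process of intensity $\lambda$ on the circle.

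Consider the real trigonometric polynomials of degree at most $d$ that vanish on this process. Let $\mathcal K$ be their reproducing kernel for normalized Lebesgue measure. The function $2d+1-\mathcal K(\theta,\theta)$ is nonnegative. Its average over $\theta$ is the codimension of the subspace, which is at most the number of points. By rotation invariance,
$$\mathbb E[2d+1-\mathcal K(\theta_0,\theta_0)]\le2\pi\lambda.$$

For large $C_0$, it follows that $\mathcal K(\theta_0,\theta_0)\ge d+\frac12$ with probability at least $0.99$. Since $|\mathcal K|\le2d+1$, we may then take $T_+=\mathcal K(\cdot,\theta_0)/\mathcal K(\theta_0,\theta_0)$. The reflected process gives $T_-$. As $1-4/9-0.02>1/2$, the claim follows.

Now take
$$G(\theta)=D_d(\theta-\theta_0)\,D_{\lfloor d/\ell\rfloor}(\theta-\theta_0)^\ell\,T_+(\theta)T_-(\theta).$$
Then $g$ vanishes at the near angles. If $\theta_i$ is not near, the second factor has modulus at most $e^{-\ell}$ at both $\pm\theta_i$. Hence
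$$g(\theta_i)^2\le Ce^{-4\Lambda}U(\theta_i)\le C\sigma^2\delta^{-2}U(\theta_i).$$
Together with (11), this proves (12) with probability at least $0.4$. ∎

### C.2 Proof for Theorem 2

It suffices to achieve error $C\delta$ at $x$ whenever $n\ge CS(\delta,t)$. We apply this with $\delta=\rho_{n/C}(x)$ if that number is below $R_0$, and otherwise estimate by zero. Assume $x\ge0$. In this proof $\|\cdot\|_q$ is the $L^q$ norm of a random variable.

**Step 1: tuning.** Let $k$ be the least minimizer in (2), and put
$$w=k/\Omega_k\le1,\qquad\ell=\min(k,\lfloor\Lambda\rfloor),\qquad\beta=\min(1,\sqrt{t/w}),$$
$$m=\Big\lceil\frac{C_2k^2}{\ell+k\beta}\Big\rceil,\qquad B=\lceil1+\sigma^2/\delta^2\rceil,\qquad N=mB.$$
Here $C_2=2C_1+8q$, with $C_1=C_1(\kappa^2,2q)$ from Lemma 1. Then $\max(C_1,4q)\,k\le m\le2C_2k^2$.

Since $\ell+k\beta\ge\frac12\min(k,\ \Lambda+\sqrt{k\Omega_kt})$, we have $N/w\le8C_2S(\delta,t)$. We may therefore assume $nw\ge8\kappa e^4N$. Fit a polynomial of degree less than $k$ to the $N$ nearest neighbours of $x$.

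**Step 2: the window.** Let $r$ be the distance to the $(N+1)$th nearest neighbour. For $y\le2$, the interval $[x-y,x+y]$ has probability at least $y/(2\kappa)$. Chernoff's bound gives
$$\mathbb P(r>y)\le\exp\{N-ny/(4\kappa)\}.$$
For $y>2$ this is trivial. So $r/w$ is stochastically at most $\frac12e^{-4}(1+E/N)$, where $E$ is standard exponential. As $N\ge4qk$,
$$\mathbb P(r>w)\le e^{-N},\qquad\|(r/w)^k\|_{2q}\le e^{-4k}. \tag{13}$$

Condition on $r$ and on the set of indices of the $N$ neighbours. They are then independent draws from $p$ restricted to $[x-r_-,x+r_+]$, where
$$r_+=\min(r,t)\le r_-=\min(r,2-t).$$
Rescale this window to $[-1,1]$. The density satisfies Assumption 1 with $\kappa^2$, and the image $z$ of $x$ satisfies
$$\sqrt{1-z^2}=\frac{2\sqrt{r_-r_+}}{r_-+r_+}\ge\min(1,\sqrt{t/r}).$$

Split the neighbours, in the order of their indices, into $B$ groups of size $m$. Let $A_b$ be the quantity in Lemma 1 for group $b$. That lemma applies with $\ell$ when $r\le w$. It always applies with $k$ in place of $\ell$. By (13),
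$$\|A_b\|_{2q}\le C_1e^\ell+C_1e^{k-N/(2q)}\le Ce^\ell.$$
The same bound holds for $\bar A=(B^{-1}\sum_bA_b^2)^{1/2}$.

**Step 3: noise and bias.** Write $\hat f(x)=\sum_ia_iY_i$, summing over the neighbours. The weights reproduce polynomials of degree less than $k$, and
$$|a|_2=\sup\Big\{|P(x)|:\deg P<k,\ \sum_iP(X_i)^2\le1\Big\}\le\bar A/\sqrt B.$$
For the inequality, average the bounds $|P(x)|\le A_b(\sum_{i\in b}P(X_i)^2)^{1/2}$ over the groups and apply Cauchy–Schwarz.

Given the design, the noise term is Gaussian. Its $L^q$ norm is therefore at most
$$\frac{C\sigma e^\ell}{\sqrt B}\le\frac{C(e\sigma+\delta)\,\delta}{\sqrt{\sigma^2+\delta^2}}\le C\delta.$$
By Taylor's theorem and $R_k\le\delta\Omega_k^k$, the conditional bias is at most
$$|a|_1R_kr^k/k!\le\sqrt m\,\bar A\,e^k\delta\,(r/w)^k.$$
By Hölder's inequality and (13), its $L^q$ norm is at most $Cke^{\ell+k-4k}\delta\le C\delta$. ∎

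### C.3 Proof for Theorem 3

The function $\delta^2S_\infty(\delta)$ is continuous and nonincreasing. Changing $n$ by a constant factor therefore changes $\rho_n^\infty$ by at most a constant factor. For $\delta\le R_0$, Assumption 2 gives
$$\Lambda(\delta)\asymp1,\qquad S(\delta,t)\asymp\sigma^2M(\delta,t)/\delta^2. \tag{14}$$

**The lower bound.** Let $\delta=\rho^\infty_{C_3n}$, so that $S_\infty(\delta)\ge C_3n$. Let $t$ attain the maximum in $S_\infty(\delta)$, and put $\mu=M(\delta,t)$. We first choose a large constant $C_4$, and then a large $C_3$.

If $t\mu\le C_4$, then $S(\delta,t)\ge C_0n$. Theorem 1 at the point $1-t$ gives $\mathcal R_\infty\ge c\delta^2$.

Otherwise, take $\tau$ as in Lemma 2, $d=\lfloor\mu\sqrt\tau/480\rfloor$ and $J=\lfloor d\sqrt\tau/10\rfloor$. Then $J\ge ct\mu$, so $J\ge8$ and $\log J\ge\frac12\log(e+t\mu)$. With $x=(1+\tau)\cos\theta$, define
$$g_l=\tfrac\delta2\{D_d(\theta-10l/d)^2+D_d(\theta+10l/d)^2\},\qquad1\le l\le J.$$
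These functions belong to $\mathcal U(R)$ by Lemma 2. At $\theta=10l/d$ we have $g_l\ge\delta/2$, while $g_{l'}\le\delta(\pi/20)^2$ for $l'\ne l$.

We keep only those indices whose peaks lie in $[-1,1]$. To ensure that there are enough, replace each centre $10l/d$ above by $\theta_1+10l/d$, where $\theta_1=\arccos(1/(1+\tau))\le\min(\pi/3,\ \pi\sqrt\tau)$. All $J$ centres then lie in $[\theta_1,\pi-\theta_1]$, because $10J/d\le1\le\pi-2\theta_1$. The membership and peak bounds still hold. So the $g_l$ are $\delta/4$-separated in the supremum norm on $[-1,1]$.

The centres are at most $C\sqrt\tau$. As in (11), the Kullback–Leibler divergence of each model from the model with $f=0$ is at most
$$\frac{Cn\delta^2}{\sigma^2\mu}\le\frac C{C_3}\log(e+t\mu)\le\tfrac14\log J.$$
By Fano's inequality, every test among the $g_l$ has error probability at least $1-\frac14-\frac13$. Thus $\mathcal R_\infty\ge c\delta^2$.

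**The upper bound.** Let $\delta=\rho^\infty_{n/C_3}$. If $\delta=R_0$, estimate by zero. Otherwise $n\ge C_3S_\infty(\delta)$. Write $M(t)=M(\delta,t)$. Every difference $g$ of two members of $\mathcal U(R)$ satisfies, almost everywhere,
$$|g'(x)|\le CM(t)(|g|_\infty+\delta). \tag{15}$$

To see this, let $k$ attain the minimum in (2). For $k=1$, use $|g'|\le2R_1$. For $k\ge2$, let $P$ be the Taylor polynomial of $g$ at $x$ of degree $k-1$. At points of $[-1,1]$ within distance $k/(e\Omega_k)$ of $x$, we have $|P|\le|g|_\infty+2\delta$. The inequalities of Markov and Bernstein on this interval give
$$|P'(x)|\le C\min\{k\Omega_k,\ \Omega_k+\sqrt{k\Omega_k/t}\}\,(|g|_\infty+2\delta),$$
which implies (15) by (14).

For a small constant $\eta$, define $t_j\in[0,1]$ by $\int_0^{t_j}M=\eta j$, for all integers $j\ge0$ for which this is possible. Integrating (15) and absorbing $\frac12|g|_\infty$ gives
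$$|g|_\infty\le2\max_{j,\pm}|g(\pm(1-t_j))|+\delta. \tag{16}$$

By (3), $\eta j\le2t_jM(t_j)$. For large $C_3$ and each $j$, we can therefore split the sample into an odd number $B_j\ge3+2\log(j+1)$ of blocks, each of size at least $CS(\delta,t_j)$. By Theorem 2, each block estimates $f(\pm(1-t_j))$ with root mean squared error at most $C\delta$.

For $u\ge2e$, the error of the median of these estimates exceeds $uC\delta$ with probability at most
$$(2/u)^{B_j}\le(2/u)^3(j+1)^{-2}.$$
So the largest error among all the medians has second moment at most $C\delta^2$. From a countable dense subset of $\mathcal U(R)$, choose $\hat f$ whose largest deviation from the medians is within $\delta$ of the infimum. Then (16) gives $\mathbb E|\hat f-f|_\infty^2\le C\delta^2$. ∎

### C.4 Proofs for the corollaries

Under Assumption 2, (14) and the monotonicity of $M$ have two consequences. First, $\rho_{Cn}\asymp\rho_n\asymp\rho_{n/C}$. Second, $\rho_n(x)\asymp\delta$ whenever $\delta\le R_0$ and $S(\delta,t)\asymp n$. The same statements hold for $\rho_n^\infty$ and $S_\infty$.

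**Corollary 1.** Put $H_k=H(k,W_k,t)$, $\delta_k^2=\sigma^2H_k/n$ and $V=W_k-k$. Then
$$(R_k/\delta_k)^{1/k}=V(V/H_k)^{1/(2k)},\qquad W_k\le H_k\le2kW_k.$$
The first expression is at most $V$. If $V\ge k$, it is at least $V(4k)^{-1/(2k)}\ge V/2$. In all cases, $W_k/2\le\Omega_k(\delta_k)\le W_k$.

So $\sigma^2\delta^{-2}H(k,\Omega_k(\delta),t)$ lies in $[n/2,n]$ at $\delta=\delta_k$. Its product with $\delta^2$ is nonincreasing. By (14), $\rho_n(x)\asymp R_0\wedge\min_k\delta_k$, which gives the pointwise formula. For the MISE, integrate the bounds $W_k\le H_k\le2W_k/\sqrt t$. ∎

**A computation for the standard class.** Fix a constant $a>0$. Suppose that $k\le s$ and $\delta=\omega^{-k}$, where $\omega\ge\max(1,ak)$. Suppose also that either $k=s$ or $\omega\le k/a$. Then, with constants depending only on $a$,
$$M(\delta,t)\asymp\omega+\frac{k\omega}{\Lambda(\delta)+\sqrt{k\omega t}}. \tag{17}$$

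Since $\Omega_k\asymp\omega$, it suffices to show that $\Omega_j\gtrsim\omega$ and $j\Omega_j\gtrsim k\omega$ for all $j\le s$. For $j>k$, use $\Omega_j\ge k\ge a\omega$. For $j\le k$, we have $\Omega_j\ge\omega^{k/j}\ge\omega$. If $\omega\ge e$, also $j\omega^{k/j}\ge j\omega e^{k/j-1}\ge k\omega$. If $\omega<e$, then $k$ is bounded. This proves (17).

**Corollary 2.** For bounded $n$, all the quantities are of order one. Let $n$ be large. Since $n>(K-1)^{2K-1}$, we have $W\ge cK$. If $k=K$, also $W\le K$.

Put $H=H(k,W,t)$ and $\delta^2=H/n$. Then
$$\delta^{-1/k}=W(W/H)^{1/(2k)}\in[W/2,W].$$
By (17), $S(\delta,t)\asymp n$, so $\rho_n(x)^2\asymp H/n$. The rows for finite $q$ follow from (4) and
$$\int_0^1H^{q/2}\,dt\asymp W^{q/2}+(kW)^{q/2-1}\int_0^{kW}(1+\sqrt u)^{-q/2}\,du.$$

For the supremum norm, put $L=k+\log W$, $\omega=(n/L)^{1/(2k+1)}$ and $\delta=\omega^{-k}$. Then $\delta^2=\omega L/n$. Since $1\le L\le CW$, we have $cW^{2k/(2k+1)}\le\omega\le W$. Hence (17) applies, and $k+\log\omega\asymp L$.

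Now write $H=H(k,\omega,t)$. We claim that $\max_tH\log(e+tH)\asymp\omega L$. The values at $t=0$ and $t=1$ give the lower bound. The upper bound is clear where $H\le2\omega$. Elsewhere, with $u=\sqrt{k\omega t}$, we have $H\le2k\omega/(1+u)$ and $tH\le2u$, so the product is at most $Ck\omega$. Thus $S_\infty(\delta)\asymp n$, and Theorem 3 gives the last row. ∎

**Corollary 3.** We have $\omega\ge k$, and $\omega\le4k$ if $k<s$, so (17) applies. For small $\delta_0$, also $\omega\ge3$. Put
$$L=\log(\omega+\delta/\sigma),\qquad T=1+\sigma^2/\delta^2+k/L.$$

*Upper bound.* Let $t_0=k/(\omega T^2)\le1$. Define $\delta(t)=\delta t^{-1/4}$ for $t\ge t_0$, and $\delta(t)=\delta/\sqrt{t_0}$ for $t<t_0$. Then $\delta(t)\ge\delta$ and $\int_0^1\delta(t)^2\,dt\le3\delta^2$.

For $t\ge t_0$, we have $M(\delta(t),t)\le C\omega\min(T,t^{-1/2})$. Hence $S(\delta(t),t)\le C\omega T$. For $t<t_0$,
$$\frac{\delta(t)^2}{\sigma^2}=\frac{\omega T^2\delta^2}{k\sigma^2}\ge\frac\omega L\Big(1+\frac{\delta^2}{\sigma^2}\Big)\ge ce^{L/2}.$$
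So $\sigma^2/\delta(t)^2\le C$ and $\Lambda(\delta(t))\ge cL$. Again $S(\delta(t),t)\le C\omega T$. By (3), dividing $\delta(t)$ by a constant multiplies $S$ by at most a constant. Thus (4) gives $\mathcal R_2\le\delta^2$ for $n\ge C\omega T$.

*Lower bound.* Fix a large constant $A$, and take $\delta_0\le A^{-2}$. By (3) and (17),
$$S(A\delta,t)\ge c\omega(1+\sigma^2/\delta^2)\qquad\text{for all }t.$$
So (4) gives $\mathcal R_2>\delta^2$ when $n\le c\omega(1+\sigma^2/\delta^2)$. This suffices unless $k\ge L$.

If $k\ge L$, then $k\ge\log\omega$ and $k\ge2$. Put $\delta_1=A\delta\sqrt{k\omega}\le A\sqrt\delta\le1$. Then $\omega/(Ae)\le\delta_1^{-1/k}\le\omega$ and $\Lambda(\delta_1)\le CL$. By (17), $S(\delta_1,t)\ge ck\omega/L$ for $t\le1/(k\omega)$. When $n\le ck\omega/L$, we thus have $\rho_{C_0n}\ge\delta_1$ on this range of $t$. It contributes at least $A^2\delta^2$ to $\int\rho_{C_0n}^2\,dt$, so again $\mathcal R_2>\delta^2$. ∎

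**Corollary 4.** Stirling's formula gives $W_j\asymp jn^{1/(2j+1)}$. Since $\log n\ge ck$, for $j\le k$ we have
$$n^{\frac1{2j+1}-\frac1{2k+1}}\ge e^{c(k/j-1)}\ge c(k/j)^2.$$
If $k<j\le s$, then $n^{1/(2k+1)}\le e$. Hence $j=k$ minimizes both $W_j$ and $jW_j$ up to constants. Corollary 1 now gives the result, since $k^2n^{-2k/(2k+1)}\lesssim1$. ∎
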